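# Optimality and Limits of Generalized Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized score matching replaces the gradient in score matching by an arbitrary linear operator. We ask which operator is statistically best, and how good it is, with no restriction on locality or computational cost.

For binary Markov random fields with unrestricted external fields, we show that only local operators have a bounded loss of efficiency, and that Lyu's marginalization operator is exactly minimax for estimating each field. At a vertex of degree $\Delta$ in a tree with couplings bounded by $\beta$, the minimax variance ratio to maximum likelihood is $\cosh(4\beta)^{2\Delta}$, against at most $2\cosh(\beta)^{2\Delta}$ for pseudo-likelihood. Up to polynomial factors, the lower bound persists on every graph when all parameters are estimated jointly, and it is attained on stars.

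We also show that changing the operator does not cure the insensitivity of score matching to the weights of separated modes. This holds for all operators when the modes have disjoint supports and unknown shapes, and for Fourier multipliers on Gaussian mixtures.

## 1 Introduction

Score matching [Hyv05] fits a density $q$ through the ratio $\nabla q/q$, from which the partition function cancels. Lyu [Lyu09] observed that the same cancellation occurs in $\mathcal Lq/q$ for every linear operator $\mathcal L$. He proposed a marginalization operator for discrete data, and suggested looking for suitable operators for Markov random fields.

The need for a good choice has since become clear. The gradient barely detects the weights of separated modes [WK20], and its variance can be exponentially larger than that of maximum likelihood [KHR23]. A general operator can compare distant points, or even sum over the whole sample space, so it might be expected to avoid this problem. To our knowledge, existing lower bounds all concern particular operators, and the best performance within Lyu's class has not been determined.

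We address two questions. The first is which operator is best for Markov random fields. Under a minimax criterion, the answer is the marginalization operator, and yet it can be exponentially worse than pseudo-likelihood [Bes75]. The second is whether some operator can weigh separated modes accurately. We give two negative answers. The obstruction is linearity: information that the operator carries from one mode to another arrives in a form that cannot adapt to the shape of the receiving mode.

Section 2 defines the criterion and reviews earlier work. Section 3 treats Markov random fields, Section 4 disjoint modes, and Section 5 Gaussian mixtures. Section 6 lists what remains open.

## 2 Background

Let $\mathcal L$ map scalar functions linearly to vector-valued functions on the same space, with adjoint $\mathcal L^+$. The generalized score of a positive density $q$ is $s=\mathcal Lq/q$. By [Lyu09, Eqs. (12)–(13)], minimizing $\int p\,|\mathcal Lp/p-s|^2$ over a model amounts to minimizing the expectation under $p$ of the loss
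$$|s|^2-2\mathcal L^+s .$$
The estimator minimizes the sample average of this loss.

On finite spaces we assume nothing about $\mathcal L$. On other spaces we make the assumptions on which the method rests: $\int|\mathcal Lq|^2/q$ is finite, $\mathcal L^+$ is defined on the scores and commutes with their parameter derivatives, and the adjoint identity holds against the densities under consideration.

### 2.1 Relative variance

Fix a density $q$ in the model. Let $T$ be the span of the constants and the derivatives of $\log q$ in the estimated parameters. Write $\|\cdot\|$ for the norm of $L^2(q)$ and $\Pi$ for the orthogonal projection onto $T$. In a direction $f\in T$, the derivative of the score and half the derivative of the loss are
$$\xi_f=\frac{\mathcal L(fq)-f\mathcal Lq}{q},\qquad \psi_f=s\cdot\xi_f-\mathcal L^+\xi_f. \tag{1}$$
The adjoint identity gives $E[g\psi_f]=-E[\xi_g\cdot\xi_f]$.

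Choose parameters in which the Fisher information at $q$ is the identity. The asymptotic covariance of the estimator is the sandwich matrix $G^{-1}E[\psi\psi^T]G^{-1}$, where $G_{jk}=E[\xi_j\cdot\xi_k]$. If $f$ has coordinate vector $u$, then $\|\Pi\psi_f\|=|Gu|$. The largest eigenvalue of the sandwich matrix is therefore the following quantity.

**Definition 1.** *The relative variance of $\mathcal L$ at $q$ is*
$$R(\mathcal L,q)=\max_{f\in T\text{ nonconstant}}\frac{\|\psi_f\|^2}{\|\Pi\psi_f\|^2}\ \ge 1, \tag{2}$$
*with $R=\infty$ if $G$ is singular.*

Thus $R$ is the factor by which the sample size must grow for the estimator to match maximum likelihood asymptotically in every direction. For a single parameter with Fisher information $I$,
$$R=I\,\|\psi\|^2/G^2,\qquad G=E|\xi|^2. \tag{3}$$

### 2.2 Earlier work

Marlin and de Freitas [MdF11] compared the asymptotic variances of ratio matching and pseudo-likelihood. Koehler, Heckett and Risteski [KHR23] related the variance for the gradient to isoperimetry, and obtained discrete analogues. Theirs are the closest lower bounds to ours.

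Nagai and Yano [NY26a, NY26b] characterized when a given estimator is efficient at a given parameter, in a framework that contains Lyu's. The identities (1) are a case of their formulas. We optimize over the operator and determine the size of the remaining loss.

Qin and Risteski [QR24] designed losses from rapidly mixing diffusions and obtained polynomial bounds for Gaussian mixtures; see also [LKL26]. These mixture results add noise to the data at many levels. Our lower bounds concern operators applied to the data distribution itself.

## 3 The Best Operator for Markov Random Fields

Let $x\in\{\pm1\}^d$, so that $\mathcal Lp(x)=\sum_yL(x,y)p(y)$ for some vectors $L(x,y)$. Write $x^A$ for $x$ with the spins in $A$ reversed. We call $A$ a *move* of $\mathcal L$ if $L(x,x^A)\ne0$ for some $x$. The marginalization operator $\mathcal M$ has components $\mathcal M_jp(x)=p(x)+p(x^{\{j\}})$.

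A *tilt* of $q$ is a distribution proportional to $q(x)e^{h\cdot x}$ with $h\in\mathbb R^d$. The coordinates of $h$ are the external fields. Our first result shows that nonlocal operators are ruled out on statistical grounds alone.

**Theorem 1.** *Let the estimated parameters be the coefficients in $\log q$ of the monomials $\prod_{j\in S}x_j$, $S\in\mathcal S$, where $\{i\}\in\mathcal S$. If $R(\mathcal L,\cdot)$ is bounded on the tilts of one positive distribution, then every move containing $i$ is a subset of a member of $\mathcal S$.*

Write $R_i$ for the relative variance when only the field $h_i$ is estimated. Let $a$ and $b$ be the laws of the other spins given $x_i=1$ and $x_i=-1$, and put
$$K_i(q)=\frac{\sum a^4/b^3}{\left(\sum a^2/b\right)^2}.$$

**Theorem 2.** *Let $\mathcal Q$ be any class of positive distributions that is closed under tilts and under reversals of spins. Then, for every $i$,*
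$$\min_{\mathcal L}\ \sup_{q\in\mathcal Q}R_i(\mathcal L,q)=\sup_{q\in\mathcal Q}R_i(\mathcal M,q)=\sup_{q\in\mathcal Q}K_i(q).$$

The main example is the class $\mathcal Q_\beta$ of Ising models
$$q(x)\propto\exp\Big(h\cdot x+\sum_{jk}J_{jk}x_jx_k\Big)$$
on a fixed graph, with $h$ arbitrary and $|J_{jk}|\le\beta$, where $\beta>0$.

On a tree the minimax value is explicit. The ratio $a/b$ is proportional to $\exp(2\sum_jJ_{ij}x_j)$. Under $b$, the neighbors of $i$ are independent, with means $\tanh u_j$ for some $u_j$. Hence
$$K_i=\prod_j\frac{\cosh(u_j+8J_{ij})\cosh u_j}{\cosh^2(u_j+4J_{ij})}=\prod_j\left(1+\frac{\sinh^2 4J_{ij}}{\cosh^2(u_j+4J_{ij})}\right).$$
Since the $u_j$ are arbitrary,
$$\sup_{\mathcal Q_\beta}K_i=\cosh(4\beta)^{2\deg(i)}. \tag{4}$$
The same rate appears when the whole model is learned at once.

**Theorem 3.** *Suppose that all fields and couplings are estimated jointly, on a graph with $d$ vertices and maximum degree $\Delta$. Every linear operator satisfies*
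$$\sup_{q\in\mathcal Q_\beta}R(\mathcal L,q)\ \ge\ \frac{\cosh(4\beta)^{2\Delta}}{e^{32\beta}d^4}.$$
*On the star graph, $\sup_{\mathcal Q_\beta}R(\mathcal M,q)\le C_\beta d^{C}\cosh(4\beta)^{2\Delta}$, where $C$ is absolute and $C_\beta$ depends only on $\beta$.*

The proofs use the following description of $\psi$ in a strong field. It is proved in the Appendix, as is the upper bound of Theorem 3.

**Lemma 1.** *Let $q^0$ be positive, let $i\in A$, and let $f=1\{x_i=1\}$. Let $n(x)$ count the negative spins in $A$, and put $q^t\propto q^0t^{-n(x)}$ and $B=\{x:n(x)=|A|\}$. Suppose that*
$$\chi(x)=1_B(x)\,\Big|\sum_{y:\,n(y)=0}L(x,y)\frac{q^0(y)}{q^0(x)}\Big|^2$$
*is not identically zero. Then, at $q=q^t$, the norm of $\psi_f/\|\psi_f\|-\chi/\|\chi\|$ tends to zero as $t\to\infty$.*

When $A=\{i\}$, the conditional law on $B$ is $b$ for every $t$. Let $\Pi_b$ be the projection in $L^2(b)$ onto the restrictions to $B$ of the functions in $T$. Then Lemma 1 and (2) give
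$$\liminf_{t\to\infty}R(\mathcal L,q^t)\ \ge\ \frac{E_b\chi^2}{E_b(\Pi_b\chi)^2}. \tag{5}$$

*Proof.* [Theorem 1] Suppose that some move containing $i$ lies in no member of $\mathcal S$. Enlarge it to a move $A$ that is maximal under inclusion. Relabel the values of the spins so that $L(x,x^A)\neq0$ for some $x\in B$. By maximality, only $y=x^A$ contributes to the sum defining $\chi$, so $\chi\not\equiv0$.

Each monomial spanning $T$ omits a variable of $A$. Therefore
$$\sum_{C\subseteq A}(-1)^{|C|}g(x^C)=0\qquad(g\in T).$$
For $x\in B$, this expresses $g(x)$ through the values $g(x^C)$ with $C\ne\emptyset$, and these points satisfy $q^t(x)=O(q^t(x^C)/t)$. Thus $\|g1_B\|^2=O(\|g\|^2/t)$ uniformly in $g\in T$.

Since $\chi$ is supported on $B$, it follows that $\|\Pi\chi\|/\|\chi\|\to0$. Lemma 1 now gives $R(\mathcal L,q^t)\to\infty$, a contradiction. □

*Proof.* [Theorem 2] *Upper bound.* Let $\rho=q(x_i=1)/q(x_i=-1)$ and $z=a/b$. For $\mathcal M$, formula (1) reads
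$$\psi_f(x)=\sum_j(r_j^2+r_j^{-1})\big(f(x^{\{j\}})-f(x)\big),\qquad r_j=\frac{q(x^{\{j\}})}{q(x)}. \tag{6}$$
For $f=1\{x_i=1\}$, this equals $\rho^2z^2+(\rho z)^{-1}$ on $\{x_i=-1\}$.

Let $K=\sup_{\mathcal Q}K_i$ and $\varphi(t)=\log E_bz^t$. The function $\varphi$ is convex, and $\varphi(0)=\varphi(1)=0$. Applying the definition of $K$ to $q$, and to $q$ with spin $i$ reversed, gives
$$\varphi(4)-2\varphi(2)+\varphi(0)\le\log K,\qquad \varphi(-3)-2\varphi(-1)+\varphi(1)\le\log K.$$
Centered second differences of a convex function increase with the step, so also $\varphi(-2)-2\varphi(-1)+\varphi(0)\le\log K$.

Hence both $Z=z^2$ and $Z=z^{-1}$ satisfy $E_bZ^2\le K(E_bZ)^2$. By Minkowski's inequality, so does their positive combination $\psi_f$. The same holds on $\{x_i=1\}$ by symmetry. Here $\Pi$ is conditional expectation given $x_i$, so $R_i(\mathcal M,q)\le K$.

*Lower bound.* Suppose that $\sup_{\mathcal Q}R_i(\mathcal L,q)$ is finite. By Theorem 1, no move other than $\{i\}$ contains $i$. The set $\{i\}$ must be a move, because otherwise $\xi_f=0$. After relabeling spin $i$ if necessary, the function
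$$\omega(x)=|L(x,x^{\{i\}})|^2\qquad(x_i=-1)$$
is therefore nonzero. We regard it as a function of the other $d-1$ spins.

Fix $q\in\mathcal Q$. For $\tau\in\{\pm1\}^{d-1}$, reversing spins gives a member of $\mathcal Q$ with conditional laws $a(\tau x)$ and $b(\tau x)$, where the product is coordinatewise. Now $\Pi_b$ projects onto the constants, so (5) gives $\sup R_i\ge N_\tau/F_\tau^2$, with
$$N_\tau=\sum_x\omega(x)^2\,\frac{a^4}{b^3}(\tau x),\qquad F_\tau=\sum_x\omega(x)\,\frac{a^2}{b}(\tau x).$$
Both are convolutions on the group $\{\pm1\}^{d-1}$. Summation for the first and Young's inequality for the second give
$$\sum_\tau N_\tau=\Big(\sum\omega^2\Big)\sum\frac{a^4}{b^3},\qquad \sum_\tau F_\tau^2\le\Big(\sum\omega^2\Big)\Big(\sum\frac{a^2}{b}\Big)^2. \tag{7}$$
So $N_\tau/F_\tau^2\ge K_i(q)$ for some $\tau$. □

*Proof.* [Theorem 3, lower bound] Assume that the supremum is finite, and let $i$ have degree $\Delta$. By Theorem 1, the moves containing $i$ are among $\{i\}$ and the edges $\{i,j\}$. As before, we may assume that $L(x,y)\ne0$ for some pair with $x_i=-1$ and $y_i=1$.

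For $\tau\in\{\pm1\}^\Delta$, give each neighbor $j$ the coupling $J_{ij}=\beta\tau_j$ and the field $h_j=-3\beta\tau_j$. Set all other parameters to zero. Then
$$a\propto e^{-2\beta\sum\tau_jx_j},\qquad b=2^{1-d}\cosh(4\beta)^{-\Delta}e^{-4\beta\sum\tau_jx_j}.$$
Since $a^2/b$ is constant, the function $\chi$ for $A=\{i\}$ is proportional to $\Omega_\tau/b$, where
$$\Omega_\tau(x)=\Big|L(x,x^{\{i\}})+\sum_jL(x,x^{\{i,j\}})\,e^{4\beta\tau_jx_j}\Big|^2.$$
This is the squared norm of an affine function of $\tau$.

Let $\Omega^*(x)$ be the mean of $\Omega_\tau(x)$ when the $\tau_j$ are independent with probabilities proportional to $e^{4\beta\tau_jx_j}$. Our assumption on $L$ implies $\Omega^*\not\equiv0$. The square of each standardized $\tau_j$ is at most $e^{8\beta}$, so the Cauchy–Schwarz inequality gives $\Omega_\tau\le de^{8\beta}\Omega^*$. Consequently, for every $\tau$,
$$\Big(\sum_x\Omega_\tau\Big)^2\le d^2e^{16\beta}\,2^{d-1}\sum_x\Omega^{*2}.$$
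On the other hand, Jensen's inequality gives
$$2^{-\Delta}\sum_\tau\sum_x\frac{\Omega_\tau^2}{b}\ \ge\ 2^{d-1}\cosh(4\beta)^{2\Delta}\sum_x\Omega^{*2}.$$
For some $\tau$, then, $\chi\not\equiv0$ and
$$\frac{E_b\chi^2}{(E_b\chi)^2}\ge\frac{\cosh(4\beta)^{2\Delta}}{d^2e^{16\beta}}.$$

The range of $\Pi_b$ consists of polynomials of degree at most two. The space of all such polynomials has an orthonormal basis in $L^2(b)$ made of at most $d^2$ products of standardized spins, each bounded by $e^{8\beta}$. As $\chi\ge0$, we obtain $E_b(\Pi_b\chi)^2\le d^2e^{16\beta}(E_b\chi)^2$. The claim follows from (5). □

Three comments place these results in context.

1. Locality is an assumption in the theory of local scoring rules [DLP12]. Within Lyu's class, Theorem 1 derives it from a bound on the variance.

2. The bounds are relative to maximum likelihood. They therefore measure a cost of the method, on top of any information-theoretic cost such as those in [SW12].

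3. Averaging over a symmetry group is a classical minimax device. The use of symmetry in (7) comes after Theorem 1, which first reduces an arbitrary operator to one weight function $\omega$.

### 3.1 Relation with Pseudo-likelihood

For the field $h_i$, pseudo-likelihood uses the estimating function $f-E[f\mid x_j,\,j\ne i]$. With $w=q(x_i=1)$, formula (2) gives
$$R_i^{\rm PL}=\Big(\sum\frac{ab}{wa+(1-w)b}\Big)^{-1}\le\frac1{\sum\min(a,b)}\le\frac2{\left(\sum\sqrt{ab}\right)^2}.$$
On a tree,
$$\sum\sqrt{ab}=\prod_j\frac{\cosh(u_j+J_{ij})}{\sqrt{\cosh u_j\cosh(u_j+2J_{ij})}}\ge\cosh(\beta)^{-\deg(i)}.$$
Hence, throughout $\mathcal Q_\beta$,
$$R_i^{\rm PL}\le2\cosh(\beta)^{2\deg(i)}. \tag{8}$$
For $\beta=1/4$ and degree $30$, this is below $13$. By (4), the worst case of the best linear operator is about $2\times10^{11}$.

## 4 Modes with Disjoint Supports

The lower bounds above send a field to infinity. We now show that an exponential loss also occurs with bounded parameters and balanced modes, and that the obstruction is present on any sample space.

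Split the space into two parts $\mathcal X_+$ and $\mathcal X_-$, such as two separated regions or the two values of an observed label. Let $\mathcal A$ be a finite set of densities that are positive on $\mathcal X_+$ and zero elsewhere. Let $\mathcal B$ be such a set for $\mathcal X_-$. The model is
$$q=wa+(1-w)b,\qquad a\in\mathcal A,\quad b\in\mathcal B.$$
Its only continuous parameter is $w$. A consistent estimator selects the correct pair $(a,b)$ with probability tending to one, so its relative variance is given by (3). Let $R^*(\mathcal L)$ be the supremum of this quantity over $a$, $b$ and $w\in[1/3,2/3]$.

**Theorem 4.** *There is an absolute constant $c>0$ with the following properties.*

*(a) Let $\mathcal A=\{a,a'\}$ and $\mathcal B=\{b,b'\}$, with $\int\min(a,a')\le\varepsilon$ and $\int\min(b,b')\le\varepsilon$. Then every linear operator has $R^*(\mathcal L)\ge c/\varepsilon$.*

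*(b) Let $\mathcal X_\pm$ be copies of $\{\pm1\}^n$, and let $\mathcal A$ and $\mathcal B$ consist of the product distributions whose fields all lie in $\{\pm\beta\}$. With $\kappa=2\cosh(2\beta)-1$,*
$$c\,\kappa^n\le\inf_{\mathcal L}R^*(\mathcal L)\le\kappa^n.$$

*Proof.* Assume $R^*<\infty$, fix $(a,b)$, and put $\rho=w/(1-w)$. Because the supports are disjoint,
$$s=\rho s_1+s_0+\rho^{-1}s_{-1},\qquad s_1=1_{\mathcal X_-}\frac{\mathcal La}{b},\qquad s_{-1}=1_{\mathcal X_+}\frac{\mathcal Lb}{a},$$
with $s_0$ independent of $\rho$. Differentiating in $\log\rho$ gives $\xi=\rho s_1-\rho^{-1}s_{-1}$. Thus
$$\psi=\rho^2|s_1|^2+\rho\,\psi_1+\rho^{-1}\psi_{-1}-\rho^{-2}|s_{-1}|^2, \tag{9}$$
where $\psi_{\pm1}$ do not depend on $\rho$. The adjoint $\mathcal L^+$, over which we have no control, enters only these two middle coefficients.

Define
$$F_-=\int_{\mathcal X_-}\frac{|\mathcal La|^2}{b},\qquad N_-=\int_{\mathcal X_-}\frac{|\mathcal La|^4}{b^3},$$
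and define $F_+$ and $N_+$ symmetrically. For $\rho\in[1/2,2]$, the quantity $G$ is comparable to $F_-+F_+$, and the Fisher information is $w(1-w)\ge2/9$. The norms of $L^2(q)$ for these $\rho$ are also comparable to one another.

Evaluate (9) at four fixed distinct points of $[1/2,2]$. The resulting generalized Vandermonde matrix is invertible, so each coefficient in (9) is a fixed linear combination of the four functions $\psi$. Applying (3) to these four functions yields
$$N_-+N_+\le CR^*\,(F_-^2+F_+^2) \tag{10}$$
for every pair $(a,b)$, with $C$ absolute.

(a) Let $F^*>0$ be the largest of the numbers $F_\pm$ over the four pairs. By symmetry, suppose $F^*=F_-(a,b)$. With $\mu=\min(b,b')$, the Cauchy–Schwarz inequality and (10) give
$$F^{*2}\le\int_{\mathcal X_-}\mu\int_{\mathcal X_-}\frac{|\mathcal La|^4}{\mu^3}\le\varepsilon\big(N_-(a,b)+N_-(a,b')\big)\le4C\varepsilon R^*F^{*2}.$$
Hence $R^*\ge1/(4C\varepsilon)$.

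(b) Every $b\in\mathcal B$ satisfies
$$\frac{\sum b^{-3}}{\left(\sum b^{-1}\right)^2}=\Big(\frac{\cosh3\beta}{\cosh\beta}\Big)^n=\kappa^n.$$
The set $\mathcal B$ is one orbit under spin reversals. For fixed $a$, the argument of (7) with $\omega=|\mathcal La|^2$ gives $\sum_bF_-^2\le\kappa^{-n}\sum_bN_-$. Likewise $\sum_aF_+^2\le\kappa^{-n}\sum_aN_+$ for fixed $b$. Summing (10) over all pairs gives $CR^*\ge\kappa^n$.

For the upper bound, let $\mathcal Lp(x)$ be the total mass of $p$ on the part not containing $x$. On $\mathcal X_-$ we then have
$$\psi=\rho^2b^{-2}+\rho^{-1}\sum_{\mathcal X_+} a^{-1}.$$
Both terms are positive and satisfy $E_bZ^2\le\kappa^n(E_bZ)^2$. The same holds for $-\psi$ on $\mathcal X_+$. Minkowski's inequality gives $R\le\kappa^n$, as in Theorem 2. □

If $b$ is known in advance, the operator $\mathcal Lp=b\int_{\mathcal X_+}p$ has $R=1$. The loss in part (a) is therefore caused by uncertainty about the shapes of the modes, and two candidate shapes for each mode suffice.

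The distributions in part (b) are Ising models on a star, with couplings and leaf fields bounded by $\beta$ and central field bounded by $\frac12\log2$. Since $\kappa=4\cosh^2\beta-3>\cosh^2\beta$, the exponential gap to pseudo-likelihood in (8) survives with all parameters bounded.

## 5 Gaussian Mixtures

When the modes overlap, the finite expansion (9) is unavailable. We give a different argument for translation invariant operators.

Let $k$ be the standard normal density on $\mathbb R$, and let $k_c=k(\cdot-c)$. We estimate $w$ in the model $wk_m+(1-w)k_{-m}$, where $m$ is known and the true weight is $1/2$. Write $R(m)$ for the relative variance. The adjoint identity is assumed against the translates $k_c$.

**Theorem 5.** *There is an absolute constant $c_0>0$ such that the following holds. If $\mathcal L$ is a Fourier multiplier whose symbol has at most polynomial growth, and $\int|\mathcal Lk|^2/k<\infty$, then*
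$$\limsup_{m\to\infty}\ m^{-2}\log R(m)\ \ge\ c_0.$$

The theorem covers derivatives of every order, finite differences, convolutions with compactly supported kernels, and vectors of these.

Put $\sigma=\mathcal Lk/k$. If $\sigma$ is constant, then $R=\infty$, so assume that it is not. Let $\pi(x)=(1+e^{-2mx})^{-1}$ and use the log-odds of $w$ as parameter. Then
$$s=\pi\,\sigma(x-m)+(1-\pi)\,\sigma(x+m),\qquad \xi=\pi(1-\pi)\big(\sigma(x-m)-\sigma(x+m)\big).$$
Define $G(m)=\int q|\xi|^2$ and
$$H(c)=\int k_c\psi=\int k_c\;\xi\cdot\big(s-\sigma(x-c)\big). \tag{11}$$
Since $k_m=2q\pi$, we have $H(m)=-2G(m)$.

Call $\alpha\in[0,1/2]$ *admissible* if there is a constant $C$ with
$$\int_y^{y+1}|\sigma|^2\le Ce^{\alpha y^2+C|y|}\qquad\text{for all }y.$$
The integrability hypothesis makes $1/2$ admissible. Let $\lambda$ be the infimum of the admissible values. The next two lemmas are proved in the Appendix.

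**Lemma 2.** *We have $\limsup_{m\to\infty}m^{-2}\log G(m)\ge\lambda-\frac12$.*

**Lemma 3.** *If $\alpha$ is admissible, then for large $m$, uniformly in $0\le t\le m/2$,*
$$|H(m+t)|\le\exp\big((\alpha-\tfrac12)m^2-\tfrac12mt+O(m)\big).$$

*Proof.* [Theorem 5] Fix $\eta>0$ and take $\alpha=\min(\lambda+\eta,1/2)$. By the lemmas, there are arbitrarily large $m$ for which $G>0$ and
$$|H(m+t)|\le G\,e^{3\eta m^2-mt/2}\qquad(0\le t\le m/2). \tag{12}$$
We show that such rapid decay forces a large variance. We may assume $R(m)<\infty$.

The Fisher information tends to $1/4$, and $k_m\le2q$. For large $m$, formula (3) therefore gives $\int k_m\psi^2\le16RG^2$. For complex $z$ we have $\int|k_{m+z}|^2/k_m=e^{|z|^2}$. Hence $H$ extends to an entire function, with
$$|H(m+z)|\le4\sqrt R\,G\,e^{|z|^2/2}. \tag{13}$$

We use the two-constant theorem [Ran95] in the following form. There is an absolute $\nu\in(0,1)$, the harmonic measure at $0$ of the slit $[1/2,1]$ in the slit unit disc, such that every entire function $\Phi$ satisfies
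$$\log|\Phi(0)|\le\nu\max_{[1/2,1]}\log|\Phi|+(1-\nu)\max_{|z|=1}\log|\Phi|.$$
Apply it to $\Phi(z)=H(m+rmz)/(2G)$ with $r=\nu/4$. Since $|\Phi(0)|=1$ and $R\ge1$, the bounds (12) and (13) give
$$0\le\nu\Big(3\eta-\frac r4\Big)m^2+\log(2\sqrt R)+\frac{r^2m^2}2.$$
Thus $\log R\ge(\nu^2/16-6\eta)m^2-\log4$. Letting $\eta\to0$ proves the theorem with $c_0=\nu^2/16$. □

## 6 Conclusion

We have optimized generalized score matching over its linear operator. For binary Markov random fields with arbitrary fields, a bounded relative variance forces locality, and the marginalization operator is exactly minimax for each field. On bounded-coupling Ising models its worst case is nonetheless exponential in the degree, and on trees it is exponentially worse than that of pseudo-likelihood. In the settings of Sections 4 and 5, changing the operator also fails to repair the estimation of mixture weights.

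Several questions remain. Our matching upper bound for joint estimation is proved only on stars. Theorem 4 concerns finite sets of mode shapes, and does not cover joint estimation of continuous shape parameters. Theorem 5 leaves open both the best constant $c_0$ and the case of operators that are not translation invariant. Finally, all our bounds concern asymptotic variance, and finite-sample versions would be of interest.

## Appendix

*Proof.* [Lemma 1] Let $\ell=|A|$. We have $q^t(x)\asymp t^{-n(x)}$, so $s(x)$ and $\xi_f(x)$ are $O(t^{n(x)})$. Hence $\mathcal L^+\xi_f=O(t^\ell)$ everywhere.

If $x\in B$ and $n(y)=0$, then $f(y)-f(x)=1$. On $B$, therefore, $s$ and $\xi_f$ have the same coefficient of $t^\ell$, namely the sum in the definition of $\chi$. It follows that
$$\psi_f-t^{2\ell}\chi=\begin{cases}O(t^{2\ell-1})&\text{on }B,\\ O(t^{2n(x)}+t^\ell)&\text{off }B.\end{cases}$$
The squared norm of this difference is $O(t^{3\ell-2}+t^{2\ell})=o(t^{3\ell})$, whereas $\|t^{2\ell}\chi\|^2\asymp t^{3\ell}$. □

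*Proof.* [Theorem 3, upper bound] Write $\lesssim$ for inequality up to a factor $C_\beta d^C$, and put $K=\cosh(4\beta)^{2\Delta}$. Let $i$ be the center of the star. Use $a,b,z,\rho$ as in Theorem 2, and assume $\rho\ge1$ by symmetry.

For $|t|\le4$, the law proportional to $bz^t$ is a product law whose fields differ from those of $b$ by at most $8\beta$. Each spin variance therefore changes by a factor of at most $C_\beta$, and each mean by at most $C_\beta$ standard deviations. So the $L^2$ norms of an affine function $g$ under all these laws agree up to $\lesssim$. Write $|g|_b$ for its norm under $b$.

A function $f\in T$ is a pair of affine functions $f_\pm$ of the leaves, one for each value of $x_i$. Put $g=f_+-f_-$ and $P=\|\Pi\psi_f\|$. By (6), on $\{x_i=\pm1\}$,
$$-\psi_f=\pm g\gamma_\pm+D_\pm f_\pm,\qquad \gamma_-=\rho^2z^2+(\rho z)^{-1},\qquad \gamma_+=\frac{\gamma_-}{\rho z}.$$
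Here $D_\pm$ annihilates constants and maps $x_j$ to $\lambda_j^\pm(x_j-E[x_j\mid x_i=\pm1])$. The coefficient is $\lambda_j^\pm=2\cosh4u+2\cosh2u$, where $u=h_j\pm J_{ij}$. In particular, $\lambda_j^+$ and $\lambda_j^-$ are within a factor $e^{8\beta}$ of each other.

Let $\mu=E_b\gamma_-$, so that $E_a\gamma_+=\mu/\rho$. The pair $D_\pm f_\pm$ belongs to $T$. The moment bounds in the proof of Theorem 2, together with the equivalence of norms, therefore give
$$\|\psi_f\|^2-P^2\le\|g\gamma_\pm\|^2\lesssim K\mu^2|g|_b^2/\rho.$$
It remains to show that $\mu|g|_b\lesssim\sqrt\rho\,P$. We do this in three steps.

First, construct $f'\in T$ as follows. From the coefficients $c_j^\pm$ of $x_j$ in $f_\pm$, subtract the median of $0,c_j^+,c_j^-$. Then add a common constant so that $E_bf'_-=0$. We still have $f'_+-f'_-=g$. Each new coefficient is zero or has the sign of the old one, and its modulus is at most $|c_j^+-c_j^-|$. Thus $\|f'\|\lesssim|g|_b$, and $f'$ has a nonnegative inner product with the pair $D_\pm f_\pm$. Pairing $-\psi_f$ with $f'$ gives
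$$P\,|g|_b\gtrsim\frac{E_b[g^2\gamma_-]}{1+\rho}\gtrsim\frac{\mu|g|_b^2}\rho,$$
so that $\mu|g|_b\lesssim\rho P$.

Second, work on $\{x_i=1\}$, which has probability at least $1/2$. The projection of $g\gamma_+$ onto the affine functions in $L^2(a)$ has norm $\lesssim\mu|g|_b/\rho\lesssim P$. Hence $|D_+f_+|_b\lesssim P$, and then also $|D_-f_+|_b\lesssim P$.

Third, on $\{x_i=-1\}$ we have $\psi_f=g\gamma_-+D_-g-D_-f_+$. Pair this with $g$ in $L^2(b)$, and use $E_b[gD_-g]\ge0$. We obtain
$$\mu|g|_b^2\lesssim E_b[g^2\gamma_-]\le|g|_b\big(\sqrt{1+\rho}\,P+|D_-f_+|_b\big)\lesssim\sqrt\rho\,P\,|g|_b.$$
Therefore $\|\psi_f\|^2\lesssim KP^2$ for every $f\in T$. □

*Proof.* [Lemma 2] Suppose that the claim fails. For $|x|\le1$, we have $q\pi^2(1-\pi)^2\ge e^{-m^2/2-O(m)}$. So there is a $\lambda'<\lambda$ such that, for all large $m$,
$$\int_{-1}^1|\sigma(x-m)-\sigma(x+m)|^2\,dx\le e^{\lambda'm^2}.$$
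Fix $\lambda''\in(\lambda',\lambda)$, taking it positive if $\lambda>0$. Let $I_n=[n,n+1]$. Integrating the last inequality in $m$ and changing variables gives
$$\int_{I}\int_{-I_n}|\sigma(y)-\sigma(y')|^2\,dy'\,dy\le Ce^{\lambda''n^2}\qquad(I=I_n,\ I_{n+1}).$$
The double integral is the sum of the variances of $\sigma$ on the two intervals and the squared difference of its means there. We can therefore compare the means successively along $I_0,-I_0,I_1,-I_1,\dots$.

If $\lambda>0$, this gives $\int_{\pm I_n}|\sigma|^2\le C(1+n)^2e^{\lambda''n^2}$. Then $\lambda''$ is admissible, contrary to the definition of $\lambda$.

If $\lambda=0$, then $\lambda''<0$. The means converge to a common limit $\sigma_\infty$, and $\int_{\pm I_n}|\sigma-\sigma_\infty|^2\le Ce^{\lambda''n^2}$. The function $v=\mathcal Lk-\sigma_\infty k$ thus satisfies $\int|v|^2e^{Ax^2}<\infty$ for some $A>1$. Its Fourier transform $\hat v(\zeta)=\int ve^{-i\zeta x}$ is $e^{-\zeta^2/2}$ times a function of polynomial growth, so $\int|\hat v|^2e^{B\zeta^2}<\infty$ for every $B<1$.

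The Cowling–Price form of Hardy's uncertainty principle [CP83] states that these two conditions with $AB>1$ force $v=0$. Then $\sigma$ is constant, which was excluded. □

*Proof.* [Lemma 3] Put $c=m+t$. Consider the interval $[n,n+1]$, with $n\in\mathbb Z$, and set $y=|n|$. Admissibility and the inequality $\min(\pi,1-\pi)\le e^{-2m|x|}$ give the following bounds on this interval, each up to a factor $e^{O(m+y)}$:
$$\|\xi\|_{L^2(dx)}\le e^{-2my+\alpha(m+y)^2/2},\qquad \|s\|_{L^2(dx)}\le e^{\alpha(m-y)^2/2},$$
$$\sup k_c\le e^{-(c-y)^2/2},\qquad \|k_c\,\sigma(\cdot-c)\|_{L^2(dx)}\le e^{-(1-\alpha)(c-y)^2/2}.$$
By the Cauchy–Schwarz inequality, the two terms of (11) contribute at most $e^{E_1+O(m+y)}$ and $e^{E_2+O(m+y)}$ on this interval, where
$$E_1=(\alpha-\tfrac12)(m^2+y^2)-\tfrac12(c^2-m^2)-(m-t)y,$$
$$E_2=(\alpha-\tfrac12)(m^2+y^2)-\tfrac{1-\alpha}2(c^2-m^2)-\big(m-(1-\alpha)t\big)y.$$
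Now $0\le\alpha\le\frac12$, $0\le t\le m/2$ and $c^2-m^2\ge2mt$. Both exponents are therefore at most
$$(\alpha-\tfrac12)m^2-\tfrac12mt-\tfrac12my.$$
For large $m$, the last term absorbs the error $O(y)$, and summing over $n$ proves the lemma. □
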